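\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\def\Prob{\mathrm{P}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\dH{d_{\mathrm{H}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\rownorm}[1]{\lVert #1 \rVert_{2\rightarrow\infty}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An elementary proof of the consistency of adjacency spectral embedding for the mixed membership stochastic blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mixed membership stochastic blockmodel, each node of a graph divides its allegiance among $k$ communities. Rubin-Delanchy, Priebe and Tang showed that the model can be estimated consistently by embedding the adjacency matrix spectrally and enclosing the principal components in a polytope of least volume. Their proof imports a $2\rightarrow\infty$ norm bound for the embedding. Here we give a short proof of the whole result, that bound included, from the inequalities of Hoeffding and Weyl. The main step is to apply the eigenvector equation twice, after which the error is controlled by sums of independent variables. No eigenvector perturbation theorem or matrix concentration inequality is needed, and rates of convergence come at no extra cost. We also show that the original estimate of the Dirichlet parameter is degenerate as defined, and prove that it is consistent once the estimated memberships are truncated at $1/n$.
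\end{abstract}

\section{Introduction}
Much of the statistical analysis of networks is concerned with communities. The basic model is the stochastic blockmodel \citep{holland}, under which spectral clustering is known to be consistent \citep{rohe,sussman,leirinaldo}. Its mixed membership version \citep{airoldi} replaces the community label of each node by a probability vector.

\citet{rpt}, hereafter RPT, observed that under mixed membership the clusters of the embedding are replaced by a polytope, whose vertices represent the communities. Their main theorem says that \emph{adjacency spectral embedding}, combined with a \emph{minimum volume enclosing polytope}, recovers the model in the limit. The hardest part of the proof is delegated to a uniform error bound of \citet{lyz17}, which rests on spectral norm concentration, the Davis--Kahan theorem, and further lemmas aligning the sample and population eigendecompositions. RPT then call on Davis--Kahan again for the principal components, and pass from volumes to vertices by an argument given in a figure.

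Our contribution is a proof of this theorem that starts from the definition of the model and uses only textbook facts. It also gives polynomial rates for the polytope, the block matrix and the memberships. The original statement needs interpretation or correction in four places, most importantly in the definition of the estimated Dirichlet parameter. Section~\ref{sec:reading} lists these and explains why each is necessary.

Several other analyses are available. \citet{grdpg} extend the procedure to indefinite block matrices, again through a $2\rightarrow\infty$ bound, while \citet{anandkumar}, \citet{msc} and \citet{jin} study different estimators. Row-wise eigenvector bounds have been obtained by direct decomposition when the eigenvalues are distinct \citep{lyz14}, Neumann series \citep{eldridge,cape}, leave-one-out arguments \citep{abbe}, contour integration \citep{msc}, and powers or polynomials of the adjacency matrix \citep{mukherjee,maozhang}. Those methods reach sparse graphs, which neither RPT's theorem nor this paper considers. We claim no novelty for our row-wise bound itself, only a shorter route to it.

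The key idea is that the sample eigenvectors never need to be compared with population eigenvectors. If $N$ is the noise in the adjacency matrix $A$, the embedding differs from a linear image of the truth by exactly $NA$ times a small matrix, and Hoeffding's inequality controls the entries of $NA$. This combines two older devices. Entrywise concentration of a squared matrix was used by \citet{rohe} and \citet{sussman}, who fed it into Davis--Kahan to get Frobenius norm bounds, and iterating the eigenvector equation underlies the series and power methods above. For the geometry we keep RPT's plan, which is to find data near each vertex and to use an enlarged copy of the true polytope as a competitor. We carry it out with a least squares comparison, a reflection and the volume of a pyramid. Inequalities relating volume, Hausdorff distance and vertex error are a standard part of convex geometry; see in particular \citet[Lemmas 1--3]{nguyen}. The case we need is proved directly.

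\section{The mixed membership model as a random dot product graph}
A graph on the nodes $1,\ldots,n$ is represented by its adjacency matrix $A\in\{0,1\}^{n\times n}$, which is symmetric with zero diagonal.

\begin{definition}[Undirected mixed membership stochastic blockmodel]
Fix a symmetric matrix $B\in[0,1]^{k\times k}$ and $\alpha\in(0,\infty)^k$. Draw $\pi_1,\ldots,\pi_n$ independently from $\text{Dirichlet}(\alpha)$ and put $\Pi=[\pi_1,\ldots,\pi_n]^T$. Given $\Pi$, and independently for each pair $i<j$, draw independent labels $z\sim\pi_i$ and $z'\sim\pi_j$, and join $i$ to $j$ with probability $B_{zz'}$.
\end{definition}

Throughout, $B$ is non-negative definite of rank $d$, and we fix a factorisation $B=VV^T$ with $V=[v_1,\ldots,v_k]^T\in\R^{k\times d}$. Note that $\norm{v_j}^2=B_{jj}\leq1$. The following observation of RPT identifies the model as a random dot product graph \citep{nickel,young}.

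\begin{lemma}[Latent positions]\label{lem:rdpg}
Let $X=[X_1,\ldots,X_n]^T=\Pi V$ and $P=XX^T$. The entries of $P$ lie in $[0,1]$ and, given $\Pi$, the variables $A_{ij}$, $i<j$, are independent $\mathrm{Bernoulli}(P_{ij})$.
\end{lemma}
\begin{proof}
Different pairs use independent draws, and averaging $B_{zz'}$ over the two labels gives $\pi_i^TB\pi_j=P_{ij}$. This expression is an average of entries of $B$, also when $i=j$.
\end{proof}

\section{Spectral estimation and its consistency}
We observe $A$, know $k$ and $d$, and let $n\rightarrow\infty$ with $B$ and $\alpha$ fixed. The support of the $X_i$ is the convex hull $\mathcal S$ of $v_1,\ldots,v_k$. Let $l\leq k$ be its number of vertices. As in RPT, $\mathcal S$ is taken to have dimension $d-1$, which is automatic when $d=k$. We write $H$ for the hyperplane containing it, and $\lambda$ for Lebesgue measure on $H$. We suppose that $d\geq2$, leaving the trivial case of a one-point $\mathcal S$ to Section~\ref{sec:reading}.

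\begin{definition}[Adjacency spectral embedding]
Let the diagonal matrix $S_A$ hold the $d$ eigenvalues of $A$ of greatest magnitude, and let the columns of $U_A$ be associated orthonormal eigenvectors. The embedding is $\hat X=[\hat X_1,\ldots,\hat X_n]^T=U_A\lvert S_A\rvert^{1/2}$.
\end{definition}

A \emph{minimum volume enclosing convex $k$-polytope} (MVECP-$k$) of a set is a convex polytope of least volume among those that contain the set and have at most $k$ vertices. Here and below, ties may be broken arbitrarily.

\begin{definition}[Spectral estimates]\label{def:est}\leavevmode
\begin{enumerate}
\item Let $\hat H$ be the hyperplane through the mean of $\hat X_1,\ldots,\hat X_n$ spanned by their $d-1$ leading principal directions, and let $Z_i$ be the orthogonal projection of $\hat X_i$ on $\hat H$.
\item Let $\hat{\mathcal S}$ be an MVECP-$k$ of $Z_1,\ldots,Z_n$ within $\hat H$. List its vertices as $\hat V_1,\ldots,\hat V_k$, with repetition if necessary.
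\item Set $\hat B_{jm}=\hat V_j^T\hat V_m$.
\item Let $\hat\pi_i$ be a probability vector with $Z_i=\sum_j\hat\pi_{ij}\hat V_j$.
\item Put $\pi^*_{ij}=\max(\hat\pi_{ij},1/n)$ and $\hat\tau_j=n^{-1}\sum_i\log\pi^*_{ij}$. Let $\hat\alpha$ maximise the resulting Dirichlet likelihood, that is, maximise
\[
\beta^T\hat\tau-\kappa(\beta),\qquad\text{where}\quad\kappa(\beta)=\sum_j\log\Gamma(\beta_j)-\log\Gamma\Big(\sum_j\beta_j\Big),
\]
over $\beta\in(0,\infty)^k$.
\end{enumerate}
\end{definition}

Write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_{\mathrm F}$ for the Frobenius norm, $\dH$ for Hausdorff distance, $\ominus$ for symmetric difference and $\mathrm O(d)$ for the orthogonal group. A superscript $(\rho)$ means that the communities are relabelled by the permutation $\rho$. Finally, let
\[
\alpha_0=\sum_j\alpha_j,\qquad\epsilon_n=\Big(\frac{\log n}{n}\Big)^{1/2},\qquad\eta_n=\epsilon_n+n^{-1/\alpha_0}\rightarrow0.
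\]

\begin{theorem}[Consistency of the spectral estimates]\label{thm:main}
There is a constant $C$, depending only on $B$ and $\alpha$, such that the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] For some $W\in\mathrm O(d)$,
\[
\dH(W\hat{\mathcal S},\mathcal S)\leq C\eta_n\quad\text{and}\quad\lambda\{\Phi(W\hat{\mathcal S})\ominus\mathcal S\}\leq C\eta_n,
\]
where $\Phi$ is an isometry of $\R^d$ that takes $W\hat H$ onto $H$ and moves no point of $\mathcal S$ by more than $C\epsilon_n$.
\item[(ii)] If $k=l$, then $\norm{\hat B^{(\rho)}-B}_{\mathrm F}\leq C\eta_n$ for some permutation $\rho$.
\item[(iii)] If $d=l=k$, then $\max_i\norm{\hat\pi_i^{(\rho)}-\pi_i}\leq C\eta_n$ for the same $\rho$.
\end{enumerate}
In the last case, moreover, $\hat\alpha^{(\rho)}\rightarrow\alpha$ in probability.
\end{theorem}

The proof is in the appendix. The graph enters it only through the next lemma, which is also proved there, and which holds for every $d\geq1$ whatever the dimension of $\mathcal S$. It replaces the bound of order $n^{-1/2}\log^2 n$ that RPT quote from \citet{lyz17}.

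\begin{lemma}[Uniform error of the embedding]\label{lem:ase}
There is a constant $C$, depending only on $B$ and $\alpha$, such that with probability tending to one some $W\in\mathrm O(d)$ satisfies $\max_i\norm{W\hat X_i-X_i}\leq C\epsilon_n$.
\end{lemma}

\section{Interpreting the original statement}\label{sec:reading}
Apart from adding rates and Hausdorff convergence, our formulation differs from the wording of RPT in four places.

\emph{The measure.} RPT state the first conclusion for $\lambda(W\hat{\mathcal S}\ominus\mathcal S)$. With Lebesgue measure on $\R^d$ this is identically zero. With surface measure it is at least $\lambda(\mathcal S)$ unless the two hyperplanes coincide exactly. The hyperplanes must therefore be identified, which is the role of $\Phi$. RPT's appendix does this by centring the polytopes at the sample and population means, and comparing them in $\R^{d-1}$ up to an orthogonal map. We prove that version too, in \eqref{eq:centred}.

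\emph{The projection.} In step 4, RPT write $\hat X_i$ where we write $Z_i$. Their equation has no solution unless $\hat X_i\in\hat H$, in which case the two agree.

\emph{The truncation.} In step 5, RPT use $\hat\pi_{ij}$ itself. (They also print the normalising constant of the likelihood without its exponent $n$, which we treat as a misprint.) That estimate is not consistent. Let $d=k$, so that $\hat{\mathcal S}$ is a non-degenerate simplex with probability tending to one. Each of its facets contains some $Z_i$, since otherwise the facet could be moved inwards. Hence for every $j$ some $\hat\pi_{ij}$ is zero, and $\prod_{i,j}\hat\pi_{ij}^{\beta_j-1}$ vanishes for all $\beta\in(1,\infty)^k$ and is infinite for all $\beta\in(0,1)^k$. No maximiser can then approach, say, $\alpha=(2,\ldots,2)$. Some correction is unavoidable, and ours changes each membership by at most $1/n$.

\emph{The dimension.} RPT present $\dim\mathcal S=d-1$ as a consequence of the model, and use it in their proof. Since the $v_j$ span $\R^d$, it holds exactly when $Va=(1,\ldots,1)^T$ has a solution, and otherwise $\dim\mathcal S=d$. It cannot simply be dropped: if $V=(1/2,1)^T$ then $d=1$ and $k=l=2$, but $\hat{\mathcal S}$ is a point, so the entries of $\hat B$ are all equal. When $\dim\mathcal S=d$ one should omit the projection in step 1. Parts (i) and (ii) then hold by the same proof, with $H=\hat H=\R^d$ and $\Phi$ the identity. At the other extreme, if $d=1$ and $\mathcal S$ is a point, then $\hat{\mathcal S}$ is the mean of the $\hat X_i$, and (i)--(iii) are immediate from Lemma~\ref{lem:ase}. The claim about $\hat\alpha$ would then concern $k=1$, where the model does not depend on $\alpha$.

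\section{Conclusion}
Consistency of the spectral procedure of RPT follows from one entrywise concentration bound and the properties that define the estimates: the eigenvector equation, least squares, least volume and maximum likelihood. The argument is short because it uses the density of the graph, which is part of the original setting. The resulting rate $\eta_n$ is not claimed to be sharp.

\appendix
\section{Appendix}
We use three classical results.
\begin{itemize}
\item A sum of at most $n$ independent, centred variables in $[-1,1]$ exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2n)\}$ \citep{hoeffding}.
\item The ordered eigenvalues of symmetric matrices $M$ and $M'$ differ by at most $\norm{M-M'}$ (Weyl's inequality; see \citealp{horn}).
\item The principal hyperplane of a point cloud minimises the sum of squared distances to the points among all affine hyperplanes \citep{pearson}.
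\end{itemize}
The notation $x\lesssim y$ means that $x\leq Cy$ for large $n$, with $C$ depending only on $B$ and $\alpha$. The largest Euclidean norm of a row of $M$ is written $\rownorm{M}$. Thus $\rownorm{MM'}\leq\rownorm{M}\norm{M'}$ and, if $M$ has $n$ rows, $\norm{M}\leq n^{1/2}\rownorm{M}$.

Whenever an event has been shown to have probability tending to one, we work on that event. The first is
\begin{equation}
\norm{\Pi y}^2\gtrsim n\norm{y}^2\quad\text{for all }y\in\R^k.\label{eq:gram}
\end{equation}
It follows from the law of large numbers, because the support of $\pi_1$ spans $\R^k$ and so $\E(\pi_1\pi_1^T)$ is positive definite.

\begin{proof}[Proof of Lemma~\ref{lem:ase}]
Let $N=A-P$, let $M$ be either $A$ or $N$, and condition on $\Pi$. Every term of $(NM)_{ij}=\sum_mN_{im}M_{mj}$ lies in $[-1,1]$. If $i\neq j$, the terms with $m\notin\{i,j\}$ involve disjoint pairs of edges, so by Lemma~\ref{lem:rdpg} they are independent and centred. By Hoeffding's inequality, with probability at least $1-4n^{-5/2}$, all off-diagonal entries of both products are at most $2+3(n\log n)^{1/2}$ in absolute value. The diagonal entries are at most $n$ in absolute value, so
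\begin{equation}
\rownorm{NA}+\rownorm{N^2}\lesssim n^{3/2}\epsilon_n.\label{eq:noise}
\end{equation}
In particular $\norm{N}^2=\norm{N^2}\lesssim n^2\epsilon_n$, so $\norm{N}=o(n)$. By \eqref{eq:gram}, and since $V$ has rank $d$, the matrix $P$ has $d$ eigenvalues $\gtrsim n$, the others being zero. By Weyl's inequality, the diagonal entries of $S_A$ are positive and $\gtrsim n$.

Put $L=U_AS_A^{-1/2}$ and $T=X^TL$. Then $\norm{L}\lesssim n^{-1/2}$, and the eigenvector equation gives $\hat X=AL$, $L=ALS_A^{-1}$ and $L^TAL=I$. Therefore
\[
\hat X-XT=NL=(NA)LS_A^{-1}\qquad\text{and}\qquad I-T^TT=L^T(NL).
\]
By \eqref{eq:noise}, the first identity gives
\[
\rownorm{\hat X-XT}=\rownorm{NL}\lesssim n^{3/2}\epsilon_n\cdot n^{-1/2}\cdot n^{-1}=\epsilon_n.
\]
The second then gives $\norm{I-T^TT}\leq\norm{L}\,n^{1/2}\rownorm{NL}\lesssim\epsilon_n$. Replacing the singular values of $T$ by ones thus produces $W\in\mathrm O(d)$ with $\norm{T-W}\lesssim\epsilon_n$. As $\norm{X_i}\leq1$, we obtain $\rownorm{\hat X-XW}\lesssim\epsilon_n$, which is the claim.
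\end{proof}

\begin{lemma}[Stability of the enclosing polytope]\label{lem:poly}
Let $\mathcal R\subset\R^q$, $q\geq1$, be a convex polytope with non-empty interior and at most $k$ vertices. Let $\mathcal K$ be an MVECP-$k$ of a compact convex set $\mathcal D$ with $\dH(\mathcal D,\mathcal R)\leq\eta$. If $\eta$ is small enough, then $\lambda(\mathcal K\ominus\mathcal R)\lesssim\eta$, $\dH(\mathcal K,\mathcal R)\lesssim\eta$, and every vertex of $\mathcal R$ is at distance $\lesssim\eta$ from a vertex of $\mathcal K$. Here $\lambda$ is Lebesgue measure on $\R^q$, and the constants and the threshold for $\eta$ depend only on $\mathcal R$.
\end{lemma}

\begin{proof}
Place the origin at the centre of a ball of radius $r>0$ inside $\mathcal R$, and suppose that $t=\eta/r\leq1/2$. On unit vectors, the support functions of $\mathcal D$ and $\mathcal R$ differ by at most $\eta$, and that of $\mathcal R$ is at least $r$. Hence
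\[
(1-t)\mathcal R\subseteq\mathcal D\subseteq(1+t)\mathcal R.
\]
The inner polytope, $\mathcal R^-$ say, lies in $\mathcal K$, and the outer one is a competitor of $\mathcal K$. So
\begin{equation}
\lambda(\mathcal K\setminus\mathcal R^-)\leq\{(1+t)^q-(1-t)^q\}\lambda(\mathcal R)\lesssim\eta.\label{eq:excess}
\end{equation}
Since also $\lambda(\mathcal R\setminus\mathcal R^-)\lesssim\eta$, the first claim follows.

Suppose that a point of $\mathcal K$ lies at height $h>0$ beyond the hyperplane of a facet of $\mathcal R^-$. The pyramid joining the point to the facet lies in $\mathcal K$, meets $\mathcal R^-$ only in its base, and has volume $\gtrsim h$. By \eqref{eq:excess}, $h\lesssim\eta$. As this applies to every facet, $(1-t)\mathcal R\subseteq\mathcal K\subseteq(1+C\eta)\mathcal R$ for a constant $C$, which proves the second claim.

Given a vertex $v$ of $\mathcal R$, fix a vector $u$ with $u^T(v-x)\geq\norm{v-x}$ for all $x\in\mathcal R$. To find one, take a linear function maximised only at $v$ and scale it until the inequality holds at the other vertices; convexity does the rest. Let $w$ be a vertex of $\mathcal K$ maximising $u^Tw$, and let $x$ be the point of $\mathcal R$ nearest to $w$. By the second claim, $\norm{w-x}\lesssim\eta$, and the maxima $u^Tv$ and $u^Tw$ differ by $\lesssim\eta$. Hence $\norm{v-x}\leq u^T(v-w)+u^T(w-x)\lesssim\eta$, and so $\norm{v-w}\lesssim\eta$.
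\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing each $\hat X_i$ by $W\hat X_i$ turns $\hat H$ and $\hat{\mathcal S}$ into $W\hat H$ and $W\hat{\mathcal S}$, and leaves $\hat B$, $\hat\pi_i$ and $\hat\alpha$ unchanged. By Lemma~\ref{lem:ase}, we may therefore assume that $\max_i\norm{\hat X_i-X_i}\lesssim\epsilon_n$ and take $W=I$.

\emph{The hyperplane.} Let $f$ and $g$ be the signed distances to $H$ and $\hat H$. These are affine functions with unit gradients $a$ and $b$, and we choose the signs so that $a^Tb\geq0$. Since $f(X_i)=0$, the least squares property of $\hat H$ gives
\[
\sum_ig(\hat X_i)^2\leq\sum_if(\hat X_i)^2\lesssim n\epsilon_n^2,\qquad\text{and hence}\qquad\sum_ig(X_i)^2\lesssim n\epsilon_n^2.
\]
But $g(X_i)=\sum_j\pi_{ij}g(v_j)$, so \eqref{eq:gram} yields $\lvert g(v_j)\rvert\lesssim\epsilon_n$ for every $j$. Thus $\lvert g\rvert\lesssim\epsilon_n$ on all of $\mathcal S$. In particular $\norm{Z_i-\hat X_i}=\lvert g(\hat X_i)\rvert\lesssim\epsilon_n$, and so $\norm{Z_i-X_i}\lesssim\epsilon_n$.

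Let $\Phi$ be the reflection in the bisecting hyperplane $\{f+g=0\}$,
\[
\Phi(x)=x-\frac{f(x)+g(x)}{1+a^Tb}\,(a+b).
\]
It takes $\hat H$ onto $H$, because $f\circ\Phi=-g$, and it moves each $x\in\mathcal S$ by at most $\sqrt2\,\lvert g(x)\rvert\lesssim\epsilon_n$. The points $Y_i=\Phi(Z_i)$ therefore lie in $H$ and satisfy $\max_i\norm{Y_i-X_i}\lesssim\epsilon_n$, and $\mathcal K=\Phi(\hat{\mathcal S})$ is an MVECP-$k$ of their convex hull $\mathcal D$.

\emph{The polytope.} As $1-\pi_{ij}\sim\text{Beta}(\alpha_0-\alpha_j,\alpha_j)$, we have $\Prob(1-\pi_{ij}\leq n^{-1/\alpha_0})\gtrsim n^{-1+\alpha_j/\alpha_0}$. By independence over $i$, with probability tending to one there is for each $j$ an $i$ with $\norm{X_i-v_j}\leq2(1-\pi_{ij})\leq2n^{-1/\alpha_0}$. So every $v_j$ is at distance $\lesssim\eta_n$ from $\mathcal D$, while every $Y_i$ is at distance $\lesssim\epsilon_n$ from $\mathcal S$. By convexity, $\dH(\mathcal D,\mathcal S)\lesssim\eta_n$. Lemma~\ref{lem:poly}, applied in $H$, now gives $\lambda(\mathcal K\ominus\mathcal S)\lesssim\eta_n$ and
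\[
\dH(\hat{\mathcal S},\mathcal S)=\dH\{\mathcal K,\Phi(\mathcal S)\}\leq\dH(\mathcal K,\mathcal S)+\dH\{\mathcal S,\Phi(\mathcal S)\}\lesssim\eta_n.
\]
This proves (i). The mean $\bar Y$ of the $Y_i$ tends to $\E(X_1)$ in probability, so the same lemma applied to $\mathcal D-\bar Y$ gives the centred version,
\begin{equation}
\lambda\big[(\mathcal K-\bar Y)\ominus\{\mathcal S-\E(X_1)\}\big]\rightarrow0\quad\text{in probability}.\label{eq:centred}
\end{equation}

\emph{The block matrix.} Let $k=l$. By Lemma~\ref{lem:poly}, each of the $k$ distinct points $v_j$ is at distance $\lesssim\eta_n$ from a vertex of $\mathcal K$. For large $n$ these vertices are distinct, so they are all the vertices of $\mathcal K$. After relabelling,
\[
\norm{\hat V_j-v_j}=\norm{\Phi(\hat V_j)-\Phi(v_j)}\leq\norm{\Phi(\hat V_j)-v_j}+\norm{v_j-\Phi(v_j)}\lesssim\eta_n.
\]
Taking inner products proves (ii).

\emph{The memberships.} Let $d=l=k$. Then $V$ is invertible, and (iii) follows from
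\[
V^T(\hat\pi_i-\pi_i)=\sum_j\hat\pi_{ij}(v_j-\hat V_j)+(Z_i-X_i).
\]

\emph{The Dirichlet parameter.} By (iii), and since $1/n\lesssim\eta_n$, we have $\lvert\pi^*_{ij}-\pi_{ij}\rvert\lesssim\eta_n$. Put $s_n=\eta_n^{1/2}$. If $\pi_{ij}\geq s_n$, then $\lvert\log(\pi^*_{ij}/\pi_{ij})\rvert\lesssim s_n$. If $\pi_{ij}<s_n$, then $\lvert\log\pi^*_{ij}\rvert\leq\log n\lesssim\lvert\log\pi_{ij}\rvert$, because $s_n$ decays polynomially. Hence
\[
\Big\lvert\hat\tau_j-\frac1n\sum_i\log\pi_{ij}\Big\rvert\lesssim s_n+\frac1n\sum_i\lvert\log\pi_{ij}\rvert\,\mathbf 1(\pi_{ij}<s_n).
\]
The expectation of the right-hand side tends to zero, as $\log\pi_{1j}$ is integrable. By Markov's inequality and the law of large numbers, $\hat\tau\rightarrow\E(\log\pi_1)=\nabla\kappa(\alpha)$ in probability, the logarithm being taken coordinatewise.

The Hessian of $\kappa$ at $\beta$ is the covariance matrix of $\log\pi$ under $\text{Dirichlet}(\beta)$. It is positive definite, since for $k\geq2$ no non-trivial linear combination of the coordinates of $\log\pi$ is constant on the open simplex. So $\kappa$ is strictly convex and, by the inverse function theorem, $\nabla\kappa$ has a continuous inverse on a neighbourhood of $\nabla\kappa(\alpha)$. When $\hat\tau$ lies in that neighbourhood, the unique maximiser in step 5 of Definition~\ref{def:est} is $\hat\alpha=(\nabla\kappa)^{-1}(\hat\tau)$. Thus $\hat\alpha\rightarrow\alpha$ in probability.
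\end{proof}

\end{document}
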